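# Asymptotics of Minimal Projections and Extensions in Polynomial Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two families of constants attached to the real polynomials of degree less than $m$, with the max-norm on $[-1,1]$, are determined for all $n>m\ge 2$ up to a uniformly bounded additive error. The first family consists of the projection constants relative to the polynomials of degree less than $n$. When $n$ is proportional to $m$, they grow like a multiple of $\ln m$, and this multiple is shown to be a step function of $n/m$ that jumps at every odd integer. The second family consists of the least norms of linear maps that recover the polynomials from their values at the $n$ Chebyshev extreme points. They are shown to be governed by the rational approximations of $m/n$. In both situations, truncation of the (continuous or discrete) Chebyshev expansion is proved to be minimal up to an additive constant.

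*Key words and phrases:* projection constants, minimal projections, minimal extensions, polynomial spaces, Chebyshev points, Lebesgue constants.

*AMS classification:* 41A10, 41A44, 42A05, 46B20.

## 1 Introduction

This article investigates the large-degree behavior of two quantities that Foucart [4] computed for small degrees by semidefinite programming. Let $\mathbb P^n_\infty$ be the space of real polynomials of degree less than $n$ with the max-norm on $[-1,1]$. For $n>m\ge2$, the two quantities are:

- the projection constant $\lambda(m,n)$, i.e., the least norm of a projection from $\mathbb P^n_\infty$ onto $\mathbb P^m_\infty$, see [4, Table 3];
- the extension constant $\eta(m,n)$, i.e., the least norm of a linear map from $\ell_\infty^n$ to $\mathbb P^m_\infty$ that recovers every $f\in\mathbb P^m_\infty$ from its values at the points $\cos(l\pi/(n-1))$, $l\in[\![0:n-1]\!]$, see the second row of [4, Table 4].

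They enclose the absolute projection constant, in the sense that $\lambda(m,n)\le\lambda(\mathbb P^m_\infty)\le\eta(m,n)$. We ask what these two tables look like when $m$ and $n$ are both large. Neither of them turns out to vary smoothly with $n/m$. If $m\to\infty$ and $n/m$ converges to a point of the open interval $(2p-1,2p+1)$ for some integer $p\ge1$, then
$$\frac{\lambda(m,n)}{\ln m}\to c_p:=\frac{2}{\pi(p+1)}\cot\frac{\pi}{2(p+1)} .$$
The limit is thus $1/\pi$ on $(1,3)$, then $2/(\pi\sqrt3)$ on $(3,5)$, and it climbs by steps towards $4/\pi^2$. If $m\to\infty$ and $n-m/\rho$ stays bounded for some $\rho\in(0,1]$, then
$$\frac{\eta(m,n)}{\ln m}\to\begin{cases}\kappa_q:=\dfrac{2}{\pi q}\csc\dfrac{\pi}{2q}&\text{if }\rho=a/q\text{ in lowest terms},\\[2mm] 4/\pi^2&\text{if }\rho\text{ is irrational}.\end{cases}$$
Both facts follow from our main results, Theorems 4 and 9. These give $\lambda(m,n)$ and $\eta(m,n)$ with an error bounded uniformly in $m$ and $n$, so they also describe the transitions between the regimes.

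The closest earlier result is due to Petras [9], who proved that $\lambda(\mathbb P^m_\infty)=(4/\pi^2)\ln m+O(\ln\ln m)$. Numerical values of this absolute constant are found in [5]. The coefficient $c_1=1/\pi$ is familiar from Landau's bound [6] on partial sums of bounded power series, and functionals involving a fixed number of leading coefficients of a trigonometric polynomial are studied in [8]. Lebesgue constants of discrete Fourier sums go back to Bernstein [1], see also [10], and the numbers $\kappa_q$ belong to that circle of ideas. We are not aware of earlier sharp asymptotics for the minimal norms $\lambda(m,n)$ and $\eta(m,n)$ with $n$ proportional to $m$.

The main obstacle is that the interval has no rotations. On the circle, the Berman–Marcinkiewicz average of any projection is the Fourier projection, see e.g. [3], but the same average loses a factor 2 for algebraic polynomials. Section 2 develops a weighted average that loses only an additive constant and that respects a constraint on the degree or on the sample points. It can be viewed as a nearly optimal certificate in the trace duality of Chalmers and Metcalf [2], and it reduces both problems to extremal problems on the circle. These are solved in Section 3 for projections and in Section 4 for extensions.

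As for notation, $C$ and $c$ stand for positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ are absolute unless stated otherwise. Operator norms are written with a triple bar. For $t\in\mathbb T:=\mathbb R/2\pi\mathbb Z$, we write $|t|$ for the distance from $t$ to $0$. A polynomial $f$ is always identified with the even trigonometric polynomial $f\circ\cos$.

## 2 The common reduction

### 2.1 Passing to the circle

The two problems are treated together.

- In the *continuous case*, we set $N=\infty$ and $G=\Omega=\mathbb T$. A *competitor* is a projection from $\mathbb P^n_\infty$ onto $\mathbb P^m_\infty$.
- In the *discrete case*, we set $N=2(n-1)\ge2m$, we let $G\subset\mathbb T$ be the subgroup of order $N$, and we let $\Omega$ be a coset of $G$. A *competitor* is a linear map from the even functions on $G$, with the max-norm, into $\mathbb P^m_\infty$ that sends $f|_G$ to $f$ for all $f\in\mathbb P^m_\infty$.

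Let $\langle g\rangle$ denote the mean of a function $g$ over $\Omega$ and let $\widehat g(j)=\langle g\,e^{-\mathrm ijt}\rangle$. In the discrete case, the function $\widehat g(j)e^{\mathrm ijt}$ on $\Omega$ depends only on $j$ modulo $N$, and $g$ is the sum of these functions over $-N/2<j\le N/2$. We put
$$\Sigma(g):=\sum_{|j|<m}\widehat g(j)=\langle gD\rangle,\qquad D(t):=\frac{\sin((m-1/2)t)}{\sin(t/2)},$$
and we recall that $|D(t)|\le\min\{2m,\pi/|t|\}$. The two extremal problems on the circle are
$$L(m,n):=\max\{\Sigma(g):\ g\text{ real trigonometric polynomial},\ \deg g<n,\ |g|\le1\}$$
in the continuous case and
$$E(m,n):=\max_\Omega\,\langle|D|\rangle$$
in the discrete case. Note that $L(m,m)=1$ and that both quantities are at most $C\ln m$.

The *Chebyshev truncation* is the competitor that sends $f$ to the function whose value at $x$ is the mean of $f(y)D(x-y)$ over $y\in G$. Its norm is at most $L(m,n)$ in the continuous case and at most $E(m,n)$ in the discrete case. Hence
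$$\lambda(m,n)\le L(m,n)\qquad\text{and}\qquad\eta(m,n)\le E(m,n).\tag{1}$$
The purpose of this section is to establish the following converse.

**Theorem 1.** Let $n>m\ge2$.

(a) One has $\eta(m,n)\ge E(m,n)-C$.

(b) If $\Lambda\in\mathbb R$ and $\gamma\ge1$ satisfy $L(m,n-u)\ge\Lambda-\gamma\ln(2u)$ for all $u\in[\![1:n-m]\!]$, then $\lambda(m,n)\ge\Lambda-C\gamma$.

We make constant use of the normalized Fejér kernels
$$J_r(t):=\frac{\sin^2(rt/2)}{r^2\sin^2(t/2)}=\sum_{|j|<r}\frac{r-|j|}{r^2}e^{\mathrm ijt}.$$
They satisfy $0\le J_r\le J_r(0)=1$, as well as the standard estimates
$$J_r(t)\le\frac{C}{(1+r|t|)^{2}},\qquad c\min\{1,r|t|\}^2\le1-J_r(t)\le C\min\{1,r|t|\}^2,\tag{2}$$
where the lower bound requires $r\ge2$. In the discrete case, means are estimated through $\langle\phi(|t|)\rangle\le C\big(\phi(0)/N+\int_0^\pi\phi\big)$, which holds for any nonincreasing $\phi\ge0$.

### 2.2 Localizing the test functions

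We first show that a test function can be concentrated at scale $1/s$ and cleared of its frequencies near $\pm m$, at a cost logarithmic in $s$. It is essential that the bound $|g|\le 1$ is preserved exactly.

**Lemma 2.** There is an absolute integer $K$ with the following property. Let $s\ge1$ be an integer with $Ks\le m$, and let $g:\Omega\to[-1,1]$ be a function, assumed to be a trigonometric polynomial in the continuous case. Then there is $g_s:\Omega\to\mathbb R$ such that

(i) $|g_s(t)|\le\min\{1,C(s|t|)^{-3}\}$ for all $t\in\Omega$,

(ii) $\widehat{g_s}(j)=0$ whenever $m-s\le|j|\le m+s$,

(iii) $\Sigma(g_s)\ge\Sigma(g)-C\ln(2s)$.

In the continuous case, $g_s$ is a trigonometric polynomial of degree at most $\max\{\deg g,m\}+Ks$.

*Proof.* Let $K_0\ge3$ be an integer to be chosen later. Until it is chosen, the constants do not depend on it. We set $K=3K_0$, $\tau=K_0s$, and $h=gJ_\tau^3$. We fix a smooth even function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and we define
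$$v(j)=\chi(j/s)\Big[1-\frac12\chi(j'/s)\Big],\qquad j':=N-2m-j,$$
with the convention $\chi(j'/s)=v(j')=0$ when $N=\infty$. The bounded sequence $v$ is supported on $|j|<2s$ and its third differences are $O(s^{-3})$. Therefore $V(t):=\sum_jv(j)e^{\mathrm ijt}$ satisfies $|V(t)|\le Cs(1+s|t|)^{-3}$.

The trigonometric polynomial
$$b(t):=\sum_jv(j)\widehat h(m+j)e^{\mathrm ijt}$$
is the mean of $h(u)e^{-\mathrm imu}V(t-u)$ over $u\in\Omega$. Using (2), the inequality $1+s|t|\le(1+s|t-u|)(1+\tau|u|)$, and the fact that $\tau\le N$, we obtain
$$|b(t)|\le\frac{Cs}{(1+s|t|)^{3}}\big\langle(1+\tau|u|)^{-3}\big\rangle\le\frac{C}{K_0(1+s|t|)^3},\qquad t\in\mathbb T.$$
Next, we choose $\beta_1,\beta_2\in\mathbb C$ so that
$$\widetilde b(t):=\big(\beta_1e^{-4\mathrm ist}+\beta_2e^{-5\mathrm ist}\big)J_s(t)^2$$
has the same value and derivative as $b$ at $0$. This means that $\beta_1+\beta_2=b(0)$ and $-\mathrm is(4\beta_1+5\beta_2)=b'(0)$, so Bernstein's inequality gives $|\beta_1|,|\beta_2|\le C/K_0$. The frequencies of $\widetilde b$ lie in $[-7s,-2s]$. Since $b-\widetilde b$ has a double zero at $0$, Bernstein's inequality for the second derivative yields
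$$|b(t)-\widetilde b(t)|\le\frac{C}{K_0}\min\big\{(s|t|)^2,(1+s|t|)^{-3}\big\}.\tag{3}$$
We now set
$$g_s:=h-2\,\mathrm{Re}\big[e^{\mathrm imt}(b-\widetilde b)\big].$$
By (2) and (3), we have $|g_s(t)|\le1-(c-C/K_0)\min\{1,s|t|\}^2$. We fix $K_0$ large enough for this to be at most $1$. The decay in (i) follows from (2) and (3), too, and the claim about the degree is clear.

To verify (ii), let $|j|\le s$. The frequencies of $e^{\mathrm imt}\widetilde b$ and of its conjugate have modulus at most $m-2s$. Since $N\ge2m$, none of them is congruent to $m+j$ modulo $N$. The only frequency of $e^{\mathrm imt}b$ that can be congruent to $m+j$ is $m+j$ itself, and the only such frequency of its conjugate is $-m-j'$. Consequently,
$$\widehat{g_s}(m+j)=\big(1-v(j)-v(j')\big)\widehat h(m+j)=\big(1-\chi(j/s)\big)\big(1-\chi(j'/s)\big)\widehat h(m+j)=0.$$
The negative frequencies are handled by conjugation.

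Finally, from $|g(t)-g_s(t)|\le C\min\{1,s|t|\}$, we derive
$$|\Sigma(g)-\Sigma(g_s)|\le C\big\langle\min\{s,1/|t|\}\big\rangle\le C\ln(2s),$$
which gives (iii). □

### 2.3 Averaging with weights

The classical argument tests a competitor on the functions $y\mapsto g(x-y)+g(x+y)$, whose norm can be twice that of $g$. We avoid this loss by weighting the two terms.

**Lemma 3.** For each $s\in S:=\{8,16,32,\dots\}$, let $g_s:\Omega\to\mathbb R$ satisfy (i) and (ii), with $g_s=0$ for all but finitely many $s$. In the continuous case, assume also that $g_s$ is a trigonometric polynomial of degree at most $n-4$. If $\Lambda\in\mathbb R$ and $\gamma\ge0$ satisfy $\Sigma(g_s)\ge\Lambda-\gamma\ln s$ for all $s\in S$, then every competitor $\mathcal P$ obeys $|||\mathcal P|||\ge\Lambda-C\gamma$.

*Proof.* The cubic polynomial $H(r):=(2+3r-r^3)/4=(1+r)^2(2-r)/4$ satisfies $H(1)=1$, $H(-1)=0$, and
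$$|H(r)|+|H(-r)|=1\quad\text{if }|r|\le2,\qquad|H(r)|+|H(-r)|\le|r|^3\quad\text{if }|r|>2.\tag{4}$$
The trigonometric polynomial $\theta_s(x):=(1-J_{s/4}(2x))^2$ has degree at most $s$ and is divisible by $\sin^4x$. According to (2),
$$c\min\{1,s|\sin x|\}^4\le\theta_s(x)\le C\min\{1,s|\sin x|\}^4.\tag{5}$$
We may therefore define
$$w_s(x,y):=\theta_s(x)H\Big(\frac{\sin y}{\sin x}\Big)=\sum_{|l|\le3}w_{s,l}(x)e^{\mathrm ily},$$
where the $w_{s,l}$ are trigonometric polynomials of degree at most $s$ that vanish when $\sin x=0$. Given $\varepsilon\in(0,1/2]$, we introduce, for $x\in\Omega$ and $y\in G$,
$$\mu(x):=\sum_{s\in S}s^{-\varepsilon}\theta_s(x),\qquad f_x(y):=\sum_{s\in S}s^{-\varepsilon}\big[w_s(x,y)g_s(x-y)+w_s(x,-y)g_s(x+y)\big].$$
Each $f_x$ is real and even, and it has degree less than $n$ in the continuous case. Thus $\mathcal Pf_x$ is well defined.

We first claim that, for a small enough absolute constant $\varepsilon$,
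$$|f_x(y)|\le\mu(x)\qquad\text{for all }x\in\Omega,\ y\in G.\tag{6}$$
We may assume that $\delta:=|\sin x|>0$, and we write $|\sin y|=r\delta$. If $r\le2$, then (6) follows from (4) and $|g_s|\le1$. If $r>2$, then $|x\pm y|\ge|\sin y|-|\sin x|\ge r\delta/2$, so that (i), (4), and (5) imply
$$|f_x(y)|\le C\sum_{s\in S}s^{-\varepsilon}\min\{1,s\delta\}^4\frac{r^3}{(sr\delta)^3}=C\delta^\varepsilon\sum_{s\in S}\min\{(s\delta)^{1-\varepsilon},(s\delta)^{-3-\varepsilon}\}\le C\delta^\varepsilon.$$
On the other hand, $\mu(x)\ge c\sum_{s\in S,\,s\ge1/\delta}s^{-\varepsilon}\ge c\delta^\varepsilon/\varepsilon$. The constants do not depend on $\varepsilon$, so the claim is proved.

Our second claim is that
$$\big\langle(\mathcal Pf_x)(x)\big\rangle=\sum_{s\in S}s^{-\varepsilon}\langle\theta_s\rangle\,\Sigma(g_s),\tag{7}$$
where the mean is taken in $x$. To see this, we extend $\mathcal P$ complex-linearly and we expand each $g_s$ into exponentials $e^{\mathrm ijt}$ with $|j|\le N/2$. When $g_s$ is replaced by $e^{\mathrm ijt}$, the bracket in the definition of $f_x$ becomes
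$$\varphi_x(y)=2e^{\mathrm ijx}\sum_{|l|\le3}w_{s,l}(x)\cos((j-l)y).$$
In view of (ii), only two situations arise.

- If $|j|<m-s$, then $\varphi_x$ has degree less than $m$. Hence $(\mathcal P\varphi_x)(x)=w_s(x,x)+w_s(x,-x)e^{2\mathrm ijx}=\theta_s(x)$.
- If $|j|>m+s$, then the frequencies of $x\mapsto(\mathcal P\varphi_x)(x)$ are within $m+s$ of $j$. Their moduli lie strictly between $0$ and $2|j|\le N$, so the mean over $\Omega$ vanishes.

This proves (7). Combining (6) and (7), we arrive at
$$|||\mathcal P|||\,\langle\mu\rangle\ge\Lambda\langle\mu\rangle-\gamma\sum_{s\in S}s^{-\varepsilon}\ln s\ge\Lambda\langle\mu\rangle-C\gamma.$$
It remains to notice that $\langle\mu\rangle\ge c$. This holds because $\langle\theta_8\rangle=\langle\sin^4x\rangle\ge\langle\sin^2x\rangle^2=1/4$ for $N\ge4$. □

The two lemmas now combine into the announced result.

*Proof of Theorem 1.* For (a), we select a coset $\Omega$ attaining $E(m,n)$ and we take $g=\mathrm{sgn}\,D$. We obtain $g_s$ from Lemma 2 when $Ks\le m$, and we set $g_s=0$ otherwise. Since $E(m,n)\le C\ln m$, we have $\Sigma(g_s)\ge E(m,n)-C\ln s$ for every $s\in S$, and Lemma 3 applies.

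For (b), suppose first that $Ks\le m$ and $Ks+4\le n-m$. Lemma 2, applied to an extremal polynomial for $L(m,n-Ks-4)$, provides $g_s$ of degree at most $n-4$ with $\Sigma(g_s)\ge\Lambda-C\gamma\ln s$. For the other values of $s$, the same inequality holds with $g_s=0$. Indeed, the hypothesis with $u=1$ and with $u=n-m$ shows that $\Lambda\le C\gamma\ln(2\min\{m,n-m\})$. We conclude by Lemma 3 again. □

## 3 Minimal projections between polynomial spaces

This section deals with the continuous case. We keep the notation $c_p$ from the introduction, now for all $p\ge0$. Since $c_p=(4/\pi^2)\,\xi\cot\xi$ with $\xi=\pi/(2p+2)$, these numbers increase from $c_0=0$ towards $4/\pi^2$.

**Theorem 4.** Let $n>m\ge2$ and write $n=(2p-1)m+k$ with $p\ge1$ and $k\in[\![1:2m]\!]$. Then
$$\lambda(m,n)=c_p\ln k+c_{p-1}\ln\frac mk+O(1).$$
The same formula holds for the norm of the Chebyshev truncation on $\mathbb P^n_\infty$.

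The proof rests on the corresponding statement for the circle, which is established in the next two subsections.

**Proposition 5.** With the notation of Theorem 4, one has $L(m,n)=c_p\ln k+c_{p-1}\ln(m/k)+O(1)$.

In both directions, we exploit the identity $D(t)=\sin(mt)\cot(t/2)-\cos(mt)$ in the form
$$\Sigma(g)=\big\langle g\sin(mt)\cot(t/2)\big\rangle+O(1)\qquad\text{whenever }|g|\le1.\tag{8}$$
The numbers $c_q$ enter through the identity
$$\sum_{l=0}^q\sin\frac{l\pi}{q+1}=\frac{\pi(q+1)}2\,c_q.\tag{9}$$

### 3.1 The upper estimate

We split (8) into ranges of scales by means of the functionals
$$\Phi_r(g):=\big\langle gJ_r\sin(mt)\cot(t/2)\big\rangle.$$
Each range is estimated by a quadrature rule whose nodes include all the zeros of $\sin(mt)$.

**Lemma 6.** Let $q\ge0$ and $1\le a\le b\le2m$ be integers. If $g$ is a real trigonometric polynomial with $|g|\le1$ and $\deg g\le(2q+1)m+a$, then
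$$\Phi_a(g)-\Phi_b(g)\le c_q\ln(b/a)+C.$$

*Proof.* The function $\Psi:=(J_a-J_b)\cot(t/2)$ is a trigonometric polynomial of degree less than $b$. From $(1-e^{\mathrm it})\Psi=-\mathrm i(1+e^{\mathrm it})(J_a-J_b)$, we find that
$$\widehat\Psi=\mathrm i(R_a-R_b),\qquad R_r(j):=\widehat{J_r}(j)+2\sum_{l>j}\widehat{J_r}(l).$$
The sequence $R_r$ takes values in $[0,2]$, vanishes for $j\ge r$, and has increments of modulus at most $2/r$. For $r\in\{a,b\}$, let us consider
$$W_r(t):=\sum_jR_r(|j+a|-a)e^{\mathrm ijt}.$$
This sum has at most $4r$ nonzero terms. Parseval's identity gives $\langle|W_r|^2\rangle\le Cr$ and $\langle|(1-e^{\mathrm it})W_r|^2\rangle\le C/r$, so that
$$\langle|W_r|\rangle^2\le\big\langle(1+r^2|t|^2)|W_r|^2\big\rangle\big\langle(1+r^2|t|^2)^{-1}\big\rangle\le C.$$
The polynomials $\Psi$ and $\mathrm i(W_a-W_b)$ have the same coefficients at all frequencies $j\ge-a$. By the assumption on $\deg g$, the products $g\Psi$ and $\mathrm ig(W_a-W_b)$ have the same coefficients at all frequencies $j\ge(2q+1)m$. Since $g\Psi$ is real, it follows that
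$$|\widehat{g\Psi}(j)|\le C\qquad\text{whenever }|j|\ge(2q+1)m.\tag{10}$$

Now let $M=2(q+1)m$ and $\varphi=g\Psi\sin(mt)$, so that $\deg\varphi<3M$. The mean of $\varphi$ over the $M$ points $2\pi l/M$ equals $\sum_{|j|\le2}\widehat\varphi(jM)$. The term $j=0$ is $\Phi_a(g)-\Phi_b(g)$. The other terms only involve the coefficients $\widehat{g\Psi}(jM\pm m)$, hence they are bounded by virtue of (10).

According to (2), we have $|\Psi(t)|\le\phi(|t|)$, where
$$\phi(t):=\frac2t\min\Big\{1,Cbt,\frac C{at}\Big\},\qquad C\ge1.$$
The function $\phi$ is nonincreasing, with $\phi(0)=O(b)$ and $\int_0^\infty\phi=2\ln(b/a)+O(1)$. Grouping the nodes into blocks of length $q+1$ and using (9), we bound the above mean of $\varphi$ by
$$\frac2M\sum_{l=0}^{M/2-1}\Big|\sin\frac{l\pi}{q+1}\Big|\,\phi\Big(\frac{2\pi l}M\Big)\le\frac{\pi c_q}{2m}\sum_{j=0}^{m-1}\phi\Big(\frac{j\pi}m\Big)\le\frac{\pi c_q}{2m}\phi(0)+\frac{c_q}2\int_0^\infty\phi.$$
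The right-hand side is $c_q\ln(b/a)+O(1)$, as required. □

Let now $g$ be real with $|g|\le1$ and $\deg g<n$. We have $\Sigma(g)=\Phi_1(g)+O(1)$ by (8), and $|\Phi_{2m}(g)|\le2m\langle J_{2m}\rangle=1$. Applying Lemma 6 with $(a,b,q)=(1,k,p)$ and with $(a,b,q)=(k,2m,p-1)$, and adding the results, gives the upper estimate in Proposition 5.

### 3.2 The lower estimate

The building blocks are bounded trigonometric polynomials with a large first harmonic. Maximizing this harmonic is a classical problem, see e.g. [7]. We include a short construction for completeness.

**Lemma 7.** For every $p\ge0$, there is $F_p\in\mathrm{span}\{\sin t,\sin3t,\dots,\sin(2p-1)t\}$ with $|F_p|\le1$ and $\langle F_p\sin t\rangle=\pi c_p/2$.

*Proof.* We take $F_0=0$. For $p\ge1$, let $t_l=l\pi/(p+1)$ and $\omega(u)=\prod_{l=1}^p(\sin^2t_l-u)$. Then $\omega(\sin^2t)=4^{-p}\sin^2((p+1)t)/\sin^2t$, so that
$$0\le\omega(u)\le\omega(0)\le\omega(-z)\qquad\text{for }u\in[0,1],\ z\ge0.$$
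The formula
$$h(u):=\frac1\pi\int_0^\infty\Big(1-\frac{\omega(u)}{\omega(-z)}\Big)\frac{dz}{(u+z)\sqrt z}$$
defines a polynomial of degree less than $p$. Without the factor in parentheses, the right-hand side would equal $u^{-1/2}$. Hence $0\le h(u)\le u^{-1/2}$ on $(0,1]$, with equality on the right at the zeros of $\omega$. The function $F_p(t):=\sin t\;h(\sin^2t)$ thus lies in the required span, and it satisfies $|F_p|\le1$ and $F_p(t_l)=1$ for $l\in[\![1:p]\!]$. Since $F_p\sin t$ has degree at most $2p$, its mean can be computed on the $2p+2$ points $l\pi/(p+1)$. By (9), it equals $\pi c_p/2$. □

Let $Q_r$ be the Fejér mean of degree less than $r$ of the function $\mathrm{sgn}(\sin t)$, i.e., its convolution with $rJ_r$. It is odd and satisfies $|Q_r(t)|\le\min\{1,r|t|\}$, as well as $|Q_r(t)-1|\le C/(rt)$ for $0<t\le1$. With $r:=\lceil k/2\rceil\le m$, we consider
$$g(t):=\alpha(t)F_p(mt)+\beta(t)F_{p-1}(mt),\qquad\alpha:=(1-J_r)Q_r,\quad\beta:=J_rQ_m.$$
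We have $|g|\le|\alpha|+|\beta|\le1$. We also have $\deg\alpha<k$ and $\deg\beta<2m$, so that $\deg g<n$. Informally, the better profile $F_p$ leaves only $k$ spare frequencies, so it can be used only at distances beyond $1/k$ from the origin.

The functions $\alpha\cot(t/2)$ and $\beta\cot(t/2)$ are trigonometric polynomials of degree less than $2m$, while the frequencies of $F_q(mt)\sin(mt)$ are multiples of $2m$ for every $q$. Therefore (8) becomes
$$\Sigma(g)=\frac{\pi c_p}2\big\langle\alpha\cot(t/2)\big\rangle+\frac{\pi c_{p-1}}2\big\langle\beta\cot(t/2)\big\rangle+O(1).$$
Let $(\zeta,a,b)$ stand for either $(\alpha,1,r)$ or $(\beta,r,m)$. The odd function $\zeta$ satisfies
$$|\zeta(t)|\le C\min\Big\{bt,\frac1{at}\Big\}\ \text{ on }(0,\pi],\qquad|\zeta(t)-1|\le C\Big(at+\frac1{bt}\Big)\ \text{ on }\Big[\frac1b,\frac1a\Big].$$
Splitting the integral at $1/b$ and $1/a$ shows that $\langle\zeta\cot(t/2)\rangle=(2/\pi)\ln(b/a)+O(1)$. We conclude that $\Sigma(g)=c_p\ln r+c_{p-1}\ln(m/r)+O(1)$. This completes the proof of Proposition 5.

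### 3.3 Derivation of the projection constants

*Proof of Theorem 4.* For $x\in\mathbb R$, let $[x]$ denote the point of $[1,2m]$ closest to $x$. For an integer $\nu\ge m$, we set
$$\Lambda(\nu):=\sum_{j\ge1}(c_j-c_{j-1})\ln[\nu-(2j-1)m].$$
Then $\Lambda(n)=c_p\ln k+c_{p-1}\ln(2m/k)$. Proposition 5 says that $L(m,\nu)=\Lambda(\nu)+O(1)$ for all $\nu>m$, and this is also true for $\nu=m$. Moreover,
$$\Lambda(n)-\Lambda(n-u)\le\frac4{\pi^2}\ln(1+u),$$
because the weights $c_j-c_{j-1}$ are positive and sum to $4/\pi^2$. Theorem 1(b) therefore applies with $\Lambda=\Lambda(n)$ and an absolute constant $\gamma$, which gives $\lambda(m,n)\ge\Lambda(n)-C$. The norm of the Chebyshev truncation lies between $\lambda(m,n)$ and $L(m,n)$, so both assertions follow. □

Since the error is uniform, we can tell how large the superspace must be for the relative constant to capture the absolute one.

**Corollary 8.** Along any sequence of pairs $n>m\ge2$, the difference $\lambda(\mathbb P^m_\infty)-\lambda(m,n)$ is bounded if and only if $m\sqrt{\ln m}/n$ is bounded.

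*Proof.* We have $\lambda(m,n)\le\lambda(\mathbb P^m_\infty)\le\langle|D|\rangle=(4/\pi^2)\ln m+O(1)$. Letting $n\to\infty$ in Theorem 4 thus gives $\lambda(\mathbb P^m_\infty)=(4/\pi^2)\ln m+O(1)$. Up to a bounded term, the difference is then
$$(4/\pi^2-c_p)\ln k+(4/\pi^2-c_{p-1})\ln(2m/k).$$
This quantity lies between $cp^{-2}\ln m$ and $Cp^{-2}\ln m$, while $p\le n/m\le3p$. □

## 4 Minimal extensions from Chebyshev points

We turn to the discrete case. In what follows, a *fraction* is a quotient $a/q$ of coprime integers with $1\le a\le q$. With $\ln^+:=\max\{\ln,0\}$, its closeness to $m/n$ is measured by
$$u_{a/q}:=\ln^+\frac{m}{1+|qm-an|}\in[0,\ln m].$$
For each $q$, at most two of the numbers $u_{a/q}$ are nonzero. The constants $\kappa_q$ from the introduction decrease from $\kappa_1=2/\pi$ towards $4/\pi^2$, with $\kappa_q-4/\pi^2=O(q^{-2})$.

**Theorem 9.** For all $n>m\ge2$,
$$\eta(m,n)=\frac4{\pi^2}\ln m+\sum_{a/q}\Big(\kappa_q-\frac4{\pi^2}\Big)\ln^+\frac m{1+|qm-an|}+O(1).$$
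The same formula holds for the norm of the discrete Chebyshev truncation.

*Proof.* By (1) and Theorem 1(a), it suffices to prove the formula for $E(m,n)$. Every coset has the form $\Omega=x+G$ with $\psi:=(m-1/2)x\in[0,\pi]$, and then
$$\langle|D|\rangle=\frac1N\sum_{-N/2<l\le N/2}|D(x+y_l)|,\qquad y_l:=\frac{2\pi l}N.$$
The indices $|l|\le3n/m$ contribute $O(1)$. The other indices satisfy $|y_l|\ge2x$, whence
$$\frac1{N|\sin((x+y_l)/2)|}=\frac1{\pi|l|}+O\Big(\frac1n+\frac n{ml^2}\Big).$$
Furthermore, $(m-1/2)(x+y_l)=\psi+\pi lm/n+O(|l|/n)$. Summing the errors, we obtain
$$\langle|D|\rangle=\sum_{n/m<l\le n}\frac{|\sin(\psi+\pi lm/n)|+|\sin(\psi-\pi lm/n)|}{\pi l}+O(1).$$
The expansion $|\sin t|=\frac2\pi-\frac4\pi\sum_{r\ge1}\frac{\cos(2rt)}{4r^2-1}$ turns this into
$$\langle|D|\rangle=\frac4{\pi^2}\ln m-\frac8{\pi^2}\sum_{r\ge1}\frac{\cos(2r\psi)}{4r^2-1}\,\sigma_r+O(1),\qquad\sigma_r:=\sum_{n/m<l\le n}\frac{\cos(2\pi rlm/n)}l.\tag{11}$$

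To evaluate $\sigma_r$, we recall that, uniformly in $X\ge1$ and $\xi\in\mathbb R$,
$$\sum_{1\le l\le X}\frac{\cos(2\pi l\xi)}l=\ln\min\Big\{X,\frac1{\mathrm{dist}(\xi,\mathbb Z)}\Big\}+O(1).$$
This is seen by replacing the cosine with $1$ for $l\le1/\mathrm{dist}(\xi,\mathbb Z)$ and by summing by parts beyond that point. It follows that
$$\sigma_r=\ln^+\frac m{1+\mathrm{dist}(rm,n\mathbb Z)}+O(1)=\sum_{j=1}^r\ln^+\frac m{1+|rm-jn|}+O(1).$$
For the second equality, note that integers $j\notin[\![1:r]\!]$ would contribute zero, that at most two integers contribute, and that one which is not nearest to $rm/n$ contributes at most $\ln2$. If $j/r=a/q$ in lowest terms, then the $j$th term is nonnegative and lies between $u_{a/q}-\ln r$ and $u_{a/q}$. Since $r$ has at most $2\sqrt r$ divisors, we deduce that
$$\sigma_r=\sum_{a/q\,:\ q\mid r}u_{a/q}+O\big(\sqrt r\ln(2r)\big).$$
Substituting in (11) gives
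$$\langle|D|\rangle=\frac4{\pi^2}\ln m+\sum_{a/q}u_{a/q}\,h_q(\psi)+O(1),\tag{12}$$
where
$$h_q(\psi):=-\frac8{\pi^2}\sum_{r\ge1,\ q\mid r}\frac{\cos(2r\psi)}{4r^2-1}=\frac2{\pi q}\sum_{l=0}^{q-1}\Big|\sin\Big(\psi+\frac{l\pi}q\Big)\Big|-\frac4{\pi^2}.$$
The function $h_q$ is $(\pi/q)$-periodic, $1$-Lipschitz, and bounded in modulus by $C/q^2$. On $[0,\pi/q]$, it equals $\kappa_q\cos(\psi-\pi/(2q))-4/\pi^2$, so its maximum is $\kappa_q-4/\pi^2$. The upper estimate for $E(m,n)$ follows from (12).

For the lower estimate, we need a single $\psi$ that nearly maximizes all the terms in (12). Let us call a fraction *significant* if $u_{a/q}\ge\ln(4q)$. The other fractions contribute $O(1)$, both to (12) and to the sum in the theorem. There are finitely many significant fractions, and we may assume that there is at least one. Each of them satisfies $|qm/n-a|\le e^{-u_{a/q}}\le1/(4q)$. If $a/q$ and $a'/q'$ are distinct significant fractions with $q\le q'$, then
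$$1\le|aq'-a'q|\le q'e^{-u_{a/q}}+\frac14,\qquad\text{hence}\qquad q'\ge\frac34e^{u_{a/q}}\ge3q.$$
We may therefore list the significant fractions by increasing denominators $q_1<\dots<q_I$, with corresponding values $u_1,\dots,u_I$. By periodicity, we can choose successive maximizers $\psi_i$ of $h_{q_i}$ with $|\psi_{i+1}-\psi_i|\le\pi/q_{i+1}$. The point $\psi:=\psi_I$ then satisfies $|\psi-\psi_i|\le2\pi e^{-u_i}$ for all $i$, so that
$$\sum_{i=1}^Iu_i\big(\max h_{q_i}-h_{q_i}(\psi)\big)\le2\pi\sum_{i=1}^Iu_ie^{-u_i}\le C\sum_{i=1}^Iq_i^{-1/2}\le C.$$
Reducing $\psi$ modulo $\pi$ and inserting it in (12) finishes the proof. □

The dichotomy stated in the introduction is now readily obtained.

**Corollary 10.** Fix $\rho\in(0,1]$ and $B\ge1$, and let $m\to\infty$ with $n>m$ and $|n-m/\rho|\le B$. Here the error terms may depend on $\rho$ and $B$.

(a) If $\rho$ is rational with reduced denominator $q$, then $\eta(m,n)=\kappa_q\ln m+O(1)$.

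(b) If $\rho$ is irrational, then $\eta(m,n)=(4/\pi^2)\ln m+o(\ln m)$. The error is $O(1)$ if in addition $\rho$ is not a Liouville number.

*Proof.* If $\rho=a/q$, then $|qm-an|\le aB$, so $u_{a/q}=\ln m+O(1)$. For any fraction $a'/q'\ne\rho$, we have
$$m|q'\rho-a'|\le|q'm-a'n|+Bq',\qquad\text{hence}\qquad u_{a'/q'}\le\ln^+\frac{Bq'}{|q'\rho-a'|}.$$
When $\rho$ is rational or is an irrational non-Liouville number, this bound is $O(\ln(2q'))$, so these fractions contribute $O(1)$ in Theorem 9. For an arbitrary irrational $\rho$, each ratio $u_{a'/q'}/\ln m$ lies in $[0,1]$ and tends to $0$, so dominated convergence applies. □

For instance, with $n=2m$ Chebyshev points, the best linear recovery has norm $(\sqrt2/\pi)\ln m+O(1)$, where $\sqrt2/\pi\approx0.450$. With only $n=\lceil\sqrt2\,m\rceil$ points, it has norm $(4/\pi^2)\ln m+O(1)$, where $4/\pi^2\approx0.405$. The smaller set of points is therefore better by an unbounded amount, and it comes within an additive constant of the absolute projection constant.
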